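# How Fast Can an EMA Optimizer Forget? Spike Recovery versus Zero-Noise Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Closed-loop exponential moving average (EMA) optimizers such as OptEMA pursue two goals: the noise-adaptive rate $\widetilde O(T^{-1/2}+\sigma^{1/2}T^{-1/4})$, and insensitivity to past gradient spikes. We determine, up to logarithms, how far the second goal can be pushed without losing the first. A method has *recovery time* $W$ if $W$ identical gradients restore at least half of its speed. For deterministic EMA methods with arbitrary history-dependent, coordinate-wise coefficients, we prove a lower bound linking $W$, the noiseless rate and the stochastic rate, and we give a matching algorithm. In particular, the best rate of a zero-noise optimal method at $\sigma=1$ is $\widetilde\Theta(\min\{T^{-1/6},(TW)^{-1/8}\})$. The shortest recovery time compatible with noise adaptivity is $\widetilde\Theta(T)$ under bounded variance alone, and $\widetilde\Theta(\sqrt T)$ under the bounded stochastic-gradient condition used for OptEMA. The $T^{-1/6}$ barrier extends to all deterministic update rules whose steps depend only on the time index and the last $T^{1/3}$ gradients.

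## 1 Introduction

Consider the smooth nonconvex problem
$$\min_{x\in\mathbb R^n} f(x):=\mathbb E_\xi[f(x;\xi)].$$
A method receives one stochastic gradient $g_t=\nabla f(x_t;\xi_t)$ per iteration, with variance at most $\sigma^2$. It is judged by the averaged gradient norm $\mathbb E[\frac1T\sum_{t\le T}\|\nabla f(x_t)\|]$.

**Two Goals of Closed-Loop EMA.** Yuan [13] proves that OptEMA attains $\widetilde O(T^{-1/2}+\sigma^{1/2}T^{-1/4})$ without knowing $\sigma$, provided that the stochastic gradients are bounded. The resulting rate $\widetilde O(T^{-1/2})$ at $\sigma=0$ is called zero-noise optimality. OptEMA also corrects the AdaGrad-Norm schedule so that old spikes suppress later steps less. With the default correction, its EMA windows have length $O(\sqrt T)$.

**Recovery Time.** The correction softens the effect of a spike but does not make it expire, because the coefficients still depend on sums over the whole run. One would like to replace these sums by moving averages, or to reset them, so that the method regains its speed after $W$ quiet steps. We ask how small $W$ can be.

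**Limitations of Existing Lower Bounds.** Oracle lower bounds [1] place no restriction on memory. Counterexamples for Adam [10] concern particular normalizers. Moreover, short memory is harmless at any single noise level, since tuned SGD is optimal. An obstruction must therefore use two noise levels at once.

**Motivation and Contributions.** We turn a method's guarantee on noiseless problems into a way of driving it uphill on noisy ones.

- **A tight three-way tradeoff.** An EMA method with recovery time $W$ and noiseless error $\delta$ has stochastic error $\widetilde\Omega(R)$, where
$$R:=\sigma^{1/2}T^{-1/4}\Big(1+\frac1\delta\min\Big\{\frac{\sigma}{\sqrt W},\Big(\frac{\sigma^2}{\delta T}\Big)^{1/3}\Big\}\Big)^{1/4}.\tag{1}$$
A scalar RMSProp rule with a stepsize floor matches this for all $W\le T$ and $\delta,\sigma\in[T^{-1/2},1]$.

- **Sharp recovery thresholds.** Under the assumptions of [13], the recovery time can be reduced from about $T$ to $\sqrt T$, and no further up to logarithms. Without bounded stochastic gradients, no polynomial reduction is possible.

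- **A barrier beyond EMA.** For any deterministic zero-noise optimal rule with memory $W\le T^{1/3}$, a one-dimensional sinusoid forces error $\widetilde\Omega(T^{-1/6})$ at $\sigma=1$. A memoryless rule attains this rate.

**Organization.** Section 2 discusses earlier work and Section 3 fixes the assumptions. Section 4 defines the class of methods and two members of it. Section 5 states the bounds, and Section 6 lists what remains open. All proofs are in the appendix.

## 2 Related Work

**Noise-Adaptive Methods.** AdaGrad-Norm is noise-adaptive [12], and it can be analyzed without bounded gradients [6]. OptEMA [13] and OptMuon [14] bring such feedback to momentum methods and add corrections aimed at spikes. All three keep cumulative statistics.

**Memory in Adam-Type Methods.** Reddi, Kale and Kumar [10] traced the failure of Adam to its short memory of rare large gradients. Theirs is the closest idea to ours, and we use the same kind of oracle. Kim [7] shows that long second-moment memory can also slow Adam down. Kim and Fan [8] prove an $\Omega(T^{-(p-1)/(2p)})$ bound for Adam with arbitrary predictable scalar hyperparameters, under finite $p$-th moments and $\ell_1$ stationarity. Their construction also uses wrong-sign observations, and at $p=2$ it gives the usual $T^{-1/4}$. Restrictions on the number of stored bits [9] are a different notion of memory.

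**Proof Techniques.** Our descending phase is a probabilistic zero-chain in the sense of [1, 2], with a link function chosen to keep gradients bounded along the run. Lemma 2 is a one-dimensional resisting-oracle argument, as in [3]. An ascent followed by a slow descent has been used against specific algorithms, for example in [15]. Our upper bounds use the surrogate stepsizes and denominator estimates of [5, 11, 12], and the normalized descent inequality of [4].

**Summary.** To our knowledge, no earlier lower bound relates forgetting to noise adaptivity for a whole class of methods. Table 1 places our results.

*Table 1. Zero-noise optimal methods. Logarithms are omitted, and BG means bounded stochastic gradients.*

| Method | Recovery time | BG | Rate |
|---|---|---|---|
| OptEMA-M, OptEMA-V [13] | $T-O(1)$ | yes | $T^{-1/2}+\sigma^{1/2}T^{-1/4}$ |
| Forget-B (Theorem 11) | $\sqrt T$, optimal | yes | $T^{-1/2}+\sigma^{1/2}T^{-1/4}$ |
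| Forget-F, $\sigma=1$ (Theorem 10) | $W$ | no | $\min\{T^{-1/6},(TW)^{-1/8}\}$ |
| Any EMA method, $\sigma=1$ (Theorem 8) | $W$ | no | at least $\min\{T^{-1/6},(TW)^{-1/8}\}$ |

## 3 Preliminaries

We use the assumptions of [13], with the smoothness constant and initial gap normalized. Throughout, $T\ge64$ and $x_1=0$.

**Assumption 1 (Initial Gap).** $f(0)-\inf f\le1$.

**Assumption 2 (Unbiasedness and Variance).** The samples $\xi_t$ are i.i.d. For all $x$, $\mathbb E\nabla f(x;\xi)=\nabla f(x)$ and $\mathbb E\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2$, where $\sigma\le1$.

**Assumption 3 (Smoothness).** $\nabla f$ is 1-Lipschitz.

**Assumption 4 (Bounded Stochastic Gradients).** $\|g_t\|\le G$ almost surely for all $t\le T$.

For a given method, let $\operatorname{Err}(\sigma,G)$ be the supremum of $\mathbb E[\frac1T\sum_t\|\nabla f(x_t)\|]$ over all dimensions and all problems satisfying these assumptions. Write $\operatorname{Err}(\sigma):=\operatorname{Err}(\sigma,\infty)$.

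**Remark.** ❶ As in [13], Assumption 4 concerns only the gradients seen along the run, and Assumption 3 concerns only $f$. ❷ The lower bounds allow the method to know $T$ and the bounds $\sigma$ and $G$. They therefore cover horizon-free and Lipschitz-free methods.

**Notation.** We write $x[i]$ for a coordinate, $e_i$ for a basis vector, and $\odot$ for the entrywise product. The letters $c,C$ denote positive absolute constants, and a tilde hides powers of $\ln T$.

## 4 EMA Methods That Forget

### 4.1 A Unified Framework

A *deterministic method* updates $x_{t+1}=x_t-d_t(g_1,\dots,g_t)$. It is an *EMA method* if, with $m_0=0$,
$$m_t=(1-\alpha_t)\odot m_{t-1}+\alpha_t\odot g_t,\qquad d_t=\gamma_t\odot m_t,\tag{2}$$
where $\alpha_t\in[0,1]^n$ and $\gamma_t\in[0,\infty)^n$ are arbitrary measurable functions of $g_1,\dots,g_t$. Second-moment normalizers are absorbed into $\gamma_t$. The class contains both OptEMA variants, their coordinate-wise and layer-wise extensions, Adam, AMSGrad, AdaGrad, and normalized or sign momentum.

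**Definition (Recovery).** Let $W\in\{1,\dots,T\}$ and $\kappa\ge1$. An EMA method is *$(W,\kappa)$-recovering at level $G$* if
$$\langle u,d_t(g_1,\dots,g_t)\rangle\ge\kappa^{-1}\langle u,d_t(u,\dots,u)\rangle\tag{3}$$
whenever $t\le T$, all $\|g_s\|\le G$, and the last $\min\{t,W\}$ gradients equal $u$. When $\kappa=2$, we say that it has *recovery time $W$*.

This is a weak requirement. It is one-sided and constrains only constant windows. OptEMA nevertheless satisfies it only for $W\ge T-O(1)$. To see this, take $\|u\|=T^{-1/2}$. On the constant history, its stepsize is $\Theta(1)$. If the history instead begins with $k$ copies of a unit vector orthogonal to $u$, the stepsize stays $O(k^{-1/2})$ until time $T$.

### 4.2 Forget-F: A Moving Average with a Stepsize Floor

Given $W\le T$, $\delta\in[T^{-1/2},1]$ and $\eta\in[0,1/2]$, put $\beta=\min\{1,3\ln T/W\}$, $\nu=1/(\delta T)$ and $v_0=0$. The update is
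$$v_t=(1-\beta)v_{t-1}+\beta\|g_t\|^2,\qquad x_{t+1}=x_t-\Big(\eta+\frac{\nu}{\sqrt{\delta^2+v_t}}\Big)g_t.$$

### 4.3 Forget-B: Adaptive Averaging with Resets

Put $W=\lceil\sqrt T\rceil$ and $\theta=2+2\ln T$. Divide time into epochs of $W$ queries. Each epoch starts with $S=0$ and repeats the following round.

1. Set $B=2^{\lfloor S/\theta\rfloor}$. If fewer than $2B$ queries remain in the epoch, stay at the current point until it ends.
2. Draw $g^1,\dots,g^{2B}$ at the current point, and let $\bar g$ be their mean.
3. Move by $-\sqrt{B/T}\,\bar g/\|\bar g\|$, or stay if $\bar g=0$.
4. Add $Y:=\frac12\big(\frac1B\sum_{i\le B}\|g^i-g^{B+i}\|^2\big)^{1/2}$ to $S$.

Both algorithms forget on all histories, including those that do not end in a constant window.

**Lemma 1.** (Proof in Appendix B) *Both algorithms are EMA methods with recovery time $W$ at level $T$. If two histories with norms at most $T$ agree in their last $W$ entries, the stepsizes of Forget-F differ by a factor of at most $\sqrt2$, and the steps of Forget-B coincide.*

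## 5 Lower Bounds and Matching Guarantees

**Notation.** Fix $\delta,\sigma\in[T^{-1/2},1]$. Put $T_0=\lfloor T/2\rfloor$, $\lambda=2\delta$ and $u_i=-\lambda e_i$. The *$i$-th reference run* feeds the method the gradient $u_i$ at every step.

Our noisy instances use a *decoy* $u(x)$, a probability $\pi(x)$, and $\xi\sim\mathrm{Unif}[0,1]$:
$$\nabla f(x;\xi)=u(x)+\frac{\mathbf 1\{\xi\le\pi(x)\}}{\pi(x)}\big(\nabla f(x)-u(x)\big).\tag{4}$$
We call the event $\xi\le\pi(x)$ a *spike*. By Lemma A.2, this oracle can be realized under Assumption 2 if $\|\nabla f-u\|^2\le\sigma^2\pi$ at every point the method can reach.

### 5.1 Lower Bound for EMA Methods

The argument has three parts. Accuracy on noiseless problems forces the reference runs to travel a distance of order $1/\delta$. Recovery forces the same motion between spikes, which we use to lead the method up a hidden slope. The height gained then pays for a zero-chain longer than the initial gap would allow.

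**Lemma 2 (Forced Motion).** (Proof in Appendix C.1) *Let a deterministic method satisfy $\operatorname{Err}(0,1)\le\delta\le1/4$. Let $\mathcal Y=\{x_t[i]:t\le T_0+1\}$ in its $i$-th reference run. Then $\int_{\mathbb R}(\lambda-\operatorname{dist}(s,\mathcal Y))_+\,ds>1$.*

For the rest of this subsection, fix an EMA method with $\operatorname{Err}(0,1)\le\delta$ that is $(W,\kappa)$-recovering at level $G$. Define
$$\Lambda=\log_2(64\delta^2T),\quad D=\frac1{\kappa\delta\Lambda},\quad b=\min\Big\{\frac\sigma{\sqrt W},\Big(\frac{\sigma^2D}T\Big)^{1/3}\Big\},\quad H=bD.\tag{5}$$
Here $D$ is the forced distance, $b$ the hidden slope, and $H$ the height gained. Assume $G\ge\sigma^2/b$. In Lemmas 3–7, assume also that $H\ge256$.

Put $\bar W=\lceil\sigma^2/b^2\rceil$. Cut $\{1,\dots,T_0\}$ into consecutive blocks $I_1,I_2,\dots$ of length $\bar W$, the last possibly shorter. The method may move in bursts and may treat coordinates differently, so we first select a common scale.

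**Lemma 3 (Common Scale).** (Proof in Appendix C.2) *In dimension $n\ge\Lambda2^TT$, there are a length $\ell\in[\bar W/(16\delta T),2\delta\bar W]$, a set $\mathcal J$ of blocks with $|\mathcal J|\ell\ge1/(16\delta\Lambda)$, and $T$ coordinates whose reference runs each advance by at least $\ell$ in every block of $\mathcal J$.*

Label these coordinates first, and set
$$r=\frac\ell{2\kappa},\quad N=\Big\lfloor\frac{|\mathcal J|}8\Big\rfloor,\quad p=\frac1{16\bar W},\quad \epsilon=\Big(\frac{\sigma^2H}T\Big)^{1/4},$$
$$q=\frac{\epsilon^2}{\sigma^2},\quad w=2^{-14}\epsilon,\quad K=\lceil8qT\rceil+2.\tag{6}$$
Let $\psi(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. With an absolute constant $c_0\le2^{-7}$ fixed in Lemma 5, define a sum of wells:
$$h(s)=\frac{br}3\,\psi\Big(\frac{2|s|}r\Big),\qquad f^0(x)=c_0\sum_{i=1}^{2N}h(x[i]).$$
Each well rises in both directions. Thus even a long backward jump in response to a spike gains height.

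The *active index* is the least $i\le2N$ with $|x[i]|<r$. The *climbing run* uses $f^0$ and the oracle (4) with $(u,\pi)=(u_i,p)$, where $i$ is active. When no index is active, the oracle returns $\nabla f^0=0$.

**Lemma 4 (Climbing).** (Proof in Appendix C.3) *In the climbing run, at most one coordinate satisfies $0<|x_t[i]|<r$ at any time. With probability at least $3/4$, no index is active at time $T_0+1$.*

We next attach a chain to the flat rim of one well. With $\zeta(s)=s(1-|s|)_+^2$ and the convention $z_K=0$, let
$$\phi(y,z)=\big(1-\psi(y/3)\big)\big(1-\psi(z)\big)-\tfrac1{18}\psi(y-1)\zeta(z),$$
$$F(z_0,\dots,z_{K-1})=\sum_{k=1}^K\big(\phi(z_{k-1},z_k)-1\big).$$
Choose $J\in\{N+1,\dots,2N\}$ and $a\ge r/2$ with $a+w<r$. Put $z_0=(|x[J]|-a)/w$ and $z_k=x[2N+k]/w$ for $1\le k<K$. The hard objective is
$$f(x)=f^0(x)+c_0\,\chi(x)\,w^2F(z),\qquad \chi(x)=\frac3{Nbr}\sum_{i=1}^Nh(x[i]).$$
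The *hard run* uses $f$ and the oracle (4) with the following choices:

- if $|x[J]|\le a$, the same $(u,\pi)$ as in the climbing run;
- if $a<|x[J]|\le a+w$, which we call the *entrance*, $(u,\pi)=(u_J,q)$;
- if $|x[J]|>a+w$, $(u,\pi)=(0,q)$.

Let $\tau$ be the first time at which $|x_t[J]|>a+w$ in the hard run.

**Lemma 5 (Smoothness and Gap).** (Proof in Appendix C.4) *For a small absolute constant $c_0$, the gradient of $f$ is 1-Lipschitz and $f\ge0=f(0)$.*

**Lemma 6 (Slow Descent).** (Proof in Appendix C.5) *The hard run satisfies Assumptions 2 and 4. With probability at least $7/8$, $\|\nabla f(x_t)\|\ge c_0w/18$ for all $\tau\le t\le T$.*

A method that noticed the entrance could stop there. The next lemma places it where the method is unlikely to notice.

**Lemma 7 (Hidden Entrance).** (Proof in Appendix C.6) *For some $(J,a)$, $\mathbb P(\tau\le T_0+1)\ge5/8$.*

**Theorem 8.** (Proof in Appendix C.7) *Let $\delta,\sigma\in[T^{-1/2},1]$, define $b$ and $H$ by (5), and let $G\ge\sigma^2/b$. Every EMA method that is $(W,\kappa)$-recovering at level $G$ and has $\operatorname{Err}(0,1)\le\delta$ satisfies*
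$$\operatorname{Err}(\sigma,G)\ge c\,\sigma^{1/2}T^{-1/4}(1+H)^{1/4}.$$

**Remark.** ❶ When $H\ge256$, the hard run starts at a global minimizer. The method creates the entire gap that it later fails to descend. ❷ Take $\sigma=1$, $G=T$ and $W\ge\sqrt T$. If the method is noise-adaptive, the theorem forces $\kappa=\widetilde\Omega(\sqrt{T/W})$. So in the worst case, the slowdown caused by past spikes cannot fade exponentially on any time scale $T^{1-\Omega(1)}$.

### 5.2 Lower Bound for Arbitrary Update Rules

The next result does not use (2). It needs a two-sided form of forgetting instead.

**Theorem 9.** (Proof in Appendix D) *Let a deterministic method satisfy $\operatorname{Err}(0,1)\le\delta$. Suppose that, in dimension one, $|d_t(g_1,\dots,g_t)-d_t(u,\dots,u)|\le T^{-2}$ whenever all $|g_s|\le T$ and the last $\min\{t,W\}$ gradients equal $u$. If $b':=\min\{\sigma/\sqrt W,(\sigma^2/(\delta T))^{1/3}\}\ge128\delta$, then*
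$$\operatorname{Err}(\sigma)\ge\frac{c\,b'}{\delta^2T}.$$

For $\delta=\widetilde O(T^{-1/2})$, $\sigma=1$ and $W\le T^{1/3}$, the bound is $\widetilde\Omega(T^{-1/6})$. Forget-F with $W=1$ attains this rate, by the next theorem.

### 5.3 Analysis for Forget-F and Forget-B

**Theorem 10.** (Proof in Appendix E.1) *Forget-F has the following guarantees.*

*(a) Let $\sigma\in[T^{-1/2},1]$, $H'=\delta^{-1}\min\{\sigma\sqrt\beta,(\sigma^2/(\delta T))^{1/3}\}$ and $\eta=\frac13\sqrt{(1+H')/(\sigma^2T)}$. This one choice gives both $\operatorname{Err}(0)\le C\delta$ and $\operatorname{Err}(\sigma)\le C\sigma^{1/2}T^{-1/4}(1+H')^{1/4}$.*

*(b) With $\eta=0$, for every $\sigma\in[0,1]$ we have $\operatorname{Err}(\sigma)\le C(P\delta+\sqrt{P\delta\sigma})$, where $P=1+\sigma\sqrt\beta/\delta$.*

**Theorem 11.** (Proof in Appendix E.2) *For every $\sigma\in[0,1]$, Forget-B satisfies*
$$\operatorname{Err}(\sigma,1)\le C\ln^2T\,\big(T^{-1/2}+\sigma^{1/2}T^{-1/4}\big).$$

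### 5.4 The Tradeoff and Its Thresholds

Call a family of methods, one for each $T$, *noise-adaptive on $[0,\bar\sigma]$* if its error is $\widetilde O(T^{-1/2}+\sigma^{1/2}T^{-1/4})$ uniformly over $\sigma\le\bar\sigma$. When gradients are unbounded, recovery is measured at level $T$.

**Corollary 12.** (Proof in Appendix E.3) *The following statements hold for EMA methods.*

*(a) Recovery time $W$ and $\operatorname{Err}(0)\le\delta$ imply $\operatorname{Err}(\sigma)=\widetilde\Omega(R)$, with $R$ as in (1). Forget-F has recovery time $W$, $\operatorname{Err}(0)=O(\delta)$ and $\operatorname{Err}(\sigma)=\widetilde O(R)$.*

*(b) Under Assumptions 1–3, for $\bar\sigma\in[T^{-1/2},1]$, the shortest recovery time compatible with noise adaptivity on $[0,\bar\sigma]$ is $\widetilde\Theta(\bar\sigma^2T)$.*

*(c) Under Assumptions 1–4 with $G=1$, the shortest recovery time at level $1$ compatible with noise adaptivity on $[0,1]$ is $\widetilde\Theta(\sqrt T)$.*

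**Remark.** ❶ The threshold in (c) is the window length to which OptEMA's correction limits its moving averages. The entire optimizer can forget on this time scale, and on no polynomially shorter one. ❷ Comparing (b) with (c) shows that the bounded-gradient assumption changes what an optimizer can achieve.

## 6 Conclusion

We found the price of spike recovery for deterministic EMA methods, up to logarithmic factors. A zero-noise optimal method that recovers in $W$ steps has best rate $\min\{T^{-1/6},(TW)^{-1/8}\}$ at unit variance. Bounded stochastic gradients permit noise adaptivity with recovery in $\sqrt T$ steps.

Several questions remain. Our matching algorithms use the horizon and the normalization of Section 3, and the optimal floor in Theorem 10(a) uses $\sigma$. The lower bounds do not cover randomized methods. For deterministic rules outside the EMA class, we do not know the exact tradeoff when $W>T^{1/3}$.

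---

# Appendix

Appendix A collects supporting lemmas. Appendix B treats Section 4, Appendices C and D prove the lower bounds, and Appendix E proves the remaining results.

## A Supporting Lemmas

**Lemma A.1 (Sign Persistence).** *Fix an EMA method and a coordinate $k$.*

*(a) If $m_{t-1}[k]\le0$ and $g_t[k]\le0$, then $m_t[k]\le0$ and $x_{t+1}[k]\ge x_t[k]$. The mirror statement also holds. In particular, a coordinate that has received only zeros has not moved.*

*(b) Suppose $|x_{t+1}[k]|>|x_t[k]|$. As long as the later entries $g_s[k]$ are zero or opposite in sign to $x_{t+1}[k]$, the coordinate keeps its sign and its absolute value does not decrease.*

*Proof.* Part (a) is immediate from (2). In (b), the move at time $t$ has the sign of $x_{t+1}[k]$, so $m_t[k]$ has the opposite sign. Now apply (a) repeatedly. ∎

**Lemma A.2 (Realizing the Oracle).** *Suppose $\|\nabla f-u\|^2\le\sigma^2\pi$ at every point that a deterministic method can reach within $T$ steps under (4). Then there are $C^1$ sample functions with mean $f$ that satisfy Assumption 2 everywhere and satisfy (4) at all these points.*

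*Proof.* Each query has at most two outcomes, so the set $\mathcal X$ of reachable points is finite. For $y\in\mathcal X$, let $\omega(y,\xi)$ be the right side of (4) minus $\nabla f(y)$. It has mean zero and second moment at most $\|\nabla f(y)-u(y)\|^2/\pi(y)\le\sigma^2$.

Take $\rho>0$ smaller than half of every distance between distinct points of $\mathcal X$, and let $\Phi(v)=v(1-\|v\|/\rho)_+^2$. This map is $C^1$. With $s=\|v\|/\rho$, its Jacobian is symmetric with eigenvalues $(1-s)_+^2$ and $(1-s)_+(1-3s)$. The Jacobian therefore has norm at most one, and it equals the identity at $0$. Set
$$f(x;\xi)=f(x)+\sum_{y\in\mathcal X}\langle\omega(y,\xi),\Phi(x-y)\rangle.$$
The summands have disjoint supports, so all claims follow. ∎

Say that $z$ is at *stage* $j\in\{1,\dots,K\}$ if $z_0,\dots,z_{j-1}>1$, $z_j\in[0,1]$, and $z_k=0$ for $k>j$.

**Lemma A.3 (The Chain).**

*(a) $|F|\le2K$, $\nabla F$ is $C$-Lipschitz, and $\partial_0F=0$ whenever $z_0\le0$.*

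*(b) If $z_0\le1$ and all other entries vanish, then only $\partial_0F$ can be nonzero, and $|\partial_0F|\le1$. If moreover $z_0\le0$, then $F=0$ and $\nabla F=0$.*

*(c) At stage $j$, only $\partial_{j-1}F$ and, when $j<K$, $\partial_jF$ can be nonzero. They are nonpositive, and $\|\nabla F\|\le3$. If $j<K$, then $\|\nabla F\|\ge1/18$.*

*Proof.* The functions $\psi$ and $\zeta$ are bounded and have bounded Lipschitz derivatives. Each variable occurs in at most two summands, and $|\phi-1|\le2$. Also $\phi(y,z)$ does not depend on $y$ when $y\le0$. This gives (a).

We have $\phi(y,z)=0$ for $z\ge1$, as well as
$$\phi(y,0)=1-\psi(y/3),\qquad \partial_z\phi(y,0)=-\tfrac1{18}\psi(y-1).$$
Together with $\psi'(0)=0$, these identities give (b) and the first claim of (c).

At stage $j$, write $(y,z)=(z_{j-1},z_j)$. Then
$$-\partial_{j-1}F=\tfrac13\psi'(y/3)(1-\psi(z))+\tfrac1{18}\psi'(y-1)\zeta(z)\in[0,1].$$
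For $j<K$,
$$-\partial_jF=(1-\psi(y/3))\psi'(z)+\tfrac1{18}\psi(y-1)\zeta'(z)+\tfrac13\psi'(z/3)\le\tfrac32+\tfrac1{18}+\tfrac12.$$
Hence $\|\nabla F\|\le3$ once $-\partial_jF\ge0$ is known. On $[0,1]$ we have $\zeta'(z)\ge1-4z$ and $\frac13\psi'(z/3)\ge\frac49z$, so
$$-\partial_jF\ge\tfrac1{18}\psi(y-1)+\tfrac29z\ge0.$$
This is at least $1/18$ if $y\ge2$ or $z\ge1/2$. Otherwise $\frac13\psi'(y/3)\ge\frac49$ and $\psi(z)\le\frac12$, which give $-\partial_{j-1}F\ge\frac29$. ∎

## B Proof for Section 4

**Proof of Lemma 1.** Forget-F has the form (2) with $\alpha_t=1$. Since $(1-\beta)^W\le T^{-3}$, the two histories give values of $v_t$ that differ by at most $T^{-3}T^2\le\delta^2$. The values of $\delta^2+v_t$ are therefore within a factor of $2$.

For Forget-B, take $\alpha_t=1/i$ at the $i$-th query of a round. Take $\gamma_t=\sqrt{B/T}/\|m_t\|$ at its last query if $m_t\ne0$, and $\gamma_t=0$ at all other times. The step depends only on $t$ and on the gradients of the current epoch. Condition (3) follows in both cases. ∎

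## C Proofs for Section 5.1

### C.1 Proof of Lemma 2

Suppose the integral is at most one. Let $f(x)=\varphi(x[i])$, where $\varphi'(s)=-(\lambda-\operatorname{dist}(s,\mathcal Y))_+$, and use exact gradients. Assumptions 1–4 hold with $\sigma=0$ and $G=1$.

The gradient equals $u_i$ whenever $x[i]\in\mathcal Y$. By induction, the run agrees with the reference run through time $T_0+1$. Its averaged gradient norm is then at least $\lambda(T_0+1)/T>\delta$, a contradiction. ∎

### C.2 Proof of Lemma 3

Since $H\ge256$ and $D\le1/\delta$, we have $b\ge256\delta\ge256T^{-1/2}$. Consequently
$$\lambda\le b/128,\qquad W\le\bar W\le2\sigma^2/b^2\le T.\tag{7}$$

**Bounding the distance travelled.** By Lemma A.1, coordinate $i$ has increments $s_t\ge0$ in the $i$-th reference run. The integral in Lemma 2 is at most $\lambda^2+\lambda\sum_{t\le T_0}\min\{s_t,\lambda\}$. Hence the numbers $\ell_j=\sum_{t\in I_j}\min\{s_t,\lambda\}$ satisfy
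$$\sum_j\ell_j\ge\frac1{4\delta},\qquad \ell_j\le2\delta\bar W.$$

**Selecting a scale.** Let $\ell_0=\bar W/(16\delta T)$. There are at most $2T/\bar W$ blocks, so those with $\ell_j<\ell_0$ contribute at most $1/(8\delta)$. The others fall into at most $\Lambda$ dyadic classes $[2^k\ell_0,2^{k+1}\ell_0)$. One class $\mathcal J$ contributes at least $1/(8\delta\Lambda)$, and its left endpoint $\ell$ satisfies $|\mathcal J|\ell\ge1/(16\delta\Lambda)$.

There are at most $\Lambda2^T$ possible pairs $(\ell,\mathcal J)$. Thus at least $T$ coordinates share one pair. ∎

**Consequences for the parameters.** We have $\epsilon^4=b\cdot\sigma^2D/T$ and $b^3\le\sigma^2D/T\le\sigma^2T^{-1/2}\le\sigma^3$. Therefore
$$b\le\epsilon\le\sigma,\qquad \epsilon^3\le\frac{\sigma^2D}T,\qquad \frac{b^2}{32\sigma^2}\le p\le q\le1.\tag{8}$$
Lemma 3 and (7) give $|\mathcal J|\ge1/(32\delta^2\Lambda\bar W)\ge H^2/64\ge8$, so $N\ge|\mathcal J|/16$. Also $qT=\sqrt{HT}/\sigma\ge1$, so $K\le11qT$, and the dimension in Lemma 3 exceeds $2N+K$. Using $qT\epsilon^2=H$, we obtain
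$$r\ge\frac{\sigma^2D}{32b^2T}\ge\frac\epsilon{32},\qquad Nr\ge\frac D{512},\qquad 2Kw^2\le\frac{22H}{2^{28}}\le\frac{Nbr}3.\tag{9}$$

### C.3 Proof of Lemma 4

**Structure of the run.** We have $|h'|\le b$, and $h'$ vanishes at $0$ and on $\{|s|\ge r/2\}$. We claim that all coordinates after the active one are zero, and that those before it never re-enter $(-r,r)$.

While this holds, both outcomes of (4) are multiples of $e_i$, where $i$ is active. Lemma A.1(a) then keeps the later coordinates at zero. Lemma A.1(b), applied at the step when a coordinate left $(-r,r)$, keeps the earlier ones outside. The claim follows by induction, and it implies the first assertion.

By (7), $\|\nabla f^0-u_i\|\le c_0b+\lambda\le b/64$. Together with (8), this gives
$$\|\nabla f^0-u_i\|^2\le\sigma^2p,\qquad \|g_t\|\le\lambda+\frac{\sigma^2}{2b}\le\frac{\sigma^2}b\le G.\tag{10}$$

**Progress between spikes.** For a block $I_j$ of $\mathcal J$, let $\tilde I_j=I_{j-1}\cup I_j$, with $I_0=\emptyset$. Call $\tilde I_j$ *quiet* if $\xi_t>p$ throughout it.

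Suppose $\tilde I_j$ is quiet, $i$ is active at its start, and none of its steps changes the active index. Then every gradient in $\tilde I_j$ equals $u_i$. Since $\bar W\ge W$, condition (3) applies at every $t\in I_j$. Coordinate $i$ therefore advances by at least $\ell/\kappa=2r$ during $I_j$. This is impossible inside $(-r,r)$. So every quiet interval finishes a well, unless all wells are already finished.

**Counting quiet intervals.** Taking every second block of $\mathcal J$ gives at least $4N$ disjoint intervals $\tilde I_j$. Keep exactly $4N$ of them. Each fails to be quiet with probability at most $2\bar Wp=1/8$. By Markov's inequality, at least $2N$ are quiet with probability at least $3/4$. ∎

### C.4 Proof of Lemma 5

Let $\bar h=Nbr/3$ and $\Psi(x)=w^2F(z)$. By Lemma A.3(a) and (9), $|\Psi|\le\bar h$. Hence $f\ge c_0\chi(\bar h+\Psi)\ge0=f(0)$.

The function $\Psi$ does not depend on $x[J]$ when $|x[J]|\le a$. The absolute value in $z_0$ therefore creates no kink, and $\nabla\Psi$ is $C$-Lipschitz. Next, $|h''|\le8b/r\le256$ almost everywhere, so $\nabla\chi$ is $(256/\bar h)$-Lipschitz.

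A function with $L$-Lipschitz gradient and oscillation $M$ has gradient norm at most $\sqrt{2LM}$. Since $\chi\in[0,1]$, this gives $\|\nabla\chi\|\le C/\sqrt{\bar h}$ and $\|\nabla\Psi\|\le C\sqrt{\bar h}$. By the product rule, $\nabla(\chi\Psi)$ has Lipschitz constant at most
$$\sup|\Psi|\cdot\frac{256}{\bar h}+2\sup\|\nabla\chi\|\,\sup\|\nabla\Psi\|+C,$$
which is bounded by an absolute constant. Choose $c_0\le2^{-7}$ so that both $\nabla f$ and $c_0\nabla F$ are 1-Lipschitz. ∎

### C.5 Proof of Lemma 6

**Before time $\tau$.** We repeat the induction of Appendix C.3, adding the claim that $z_1,\dots,z_{K-1}$ have received only zero gradients.

If $|x[J]|\le a$, Lemma A.3(b) gives $\nabla f=\nabla f^0$, so (10) applies. In the entrance, $J$ is active and the first $N$ wells are finished. Thus $\chi=1$, $\nabla\chi=0$ and $\nabla f^0=0$. By Lemma A.3(b), $\nabla f$ is a multiple of $e_J$ of norm at most $c_0w$. In both cases only the active coordinate receives a nonzero entry, so the induction continues.

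**From time $\tau$ on.** At time $\tau$, the wells before $J$ are finished, those after $J$ are untouched, and $z$ is at stage $1$. At any point of this kind, at any stage,
$$\nabla f=c_0w\Big(\operatorname{sign}(x[J])\,\partial_0F\,e_J+\sum_{k\ge1}\partial_kF\,e_{2N+k}\Big),$$
and $g_t$ is a nonnegative multiple of this vector.

By Lemmas A.1 and A.3(c), finished wells stay finished, untouched wells stay at zero, and every $z_k$ is nondecreasing. For $z_0$, we apply Lemma A.1(b) at step $\tau-1$. A coordinate $z_j$ with $j\ge1$ receives only zeros until a spike occurs at stage $j$. Hence $z$ is always at some stage, and the stage rises by at most one per spike.

By Markov's inequality, with probability at least $7/8$ there are at most $8qT\le K-2$ times $t\le T$ with $\xi_t\le q$. On this event the stage stays below $K$, and Lemma A.3(c) gives $\|\nabla f(x_t)\|\ge c_0w/18$.

**Admissibility.** At reachable points in the entrance or beyond it, $\|\nabla f-u\|\le3c_0w+\lambda\le\epsilon/64$. Thus $\|\nabla f-u\|^2\le\sigma^2q$ and $\|g_t\|\le\lambda+\sigma^2/(64\epsilon)\le\sigma^2/b$. With (10) and Lemma A.2, this proves Assumptions 2 and 4. ∎

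### C.6 Proof of Lemma 7

Consider all $J\in\{N+1,\dots,2N\}$ and all $a\in\{r/2,r/2+w,\dots\}$ with $a+w<r$. Since $w\le r/4$ by (9), there are at least $Nr/(4w)\ge8D/\epsilon$ such pairs.

The climbing run does not depend on $(J,a)$. By Lemma 4, it lies in at most one of the corresponding entrances at any time. Hence, for some pair, the expected number of times $t\le T$ that it spends in the entrance is at most $\epsilon T/(8D)$. Fix this pair.

Drive both runs with the same samples. Let $\mathcal E$ be the event that, at some $t\le T$, the climbing run is in the entrance and $\xi_t\le q$. Because $\xi_t$ is independent of the current iterate, (8) gives
$$\mathbb P(\mathcal E)\le q\,\frac{\epsilon T}{8D}=\frac{\epsilon^3T}{8\sigma^2D}\le\frac18.$$

Outside $\mathcal E$, the two runs receive the same gradients until $|x[J]|>a+w$. Indeed, their oracles agree when $|x[J]|\le a$, and in the entrance both return $u_J$ because $p\le q$. Lemma 4 now yields $\mathbb P(\tau\le T_0+1)\ge3/4-1/8$. ∎

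### C.7 Proof of Theorem 8

**The case $H\ge256$.** By Lemmas 5–7, the hard problem satisfies Assumptions 1–4. With probability at least $1/2$, $\|\nabla f(x_t)\|\ge c_0w/18$ for all $T_0<t\le T$. Hence $\operatorname{Err}(\sigma,G)\ge c_0w/72$, which is a constant multiple of $\sigma^{1/2}T^{-1/4}H^{1/4}$.

**The case $H<256$.** Here the standard chain argument suffices. Take $\epsilon=(\sigma^2/T)^{1/4}\le\sigma$, define $q,w,K$ by (6), and let
$$f(x)=c_0w^2F\big(2+x[1]/w,\;x[2]/w,\dots,x[K]/w\big),\qquad (u,\pi)=(0,q).$$
The gradient is 1-Lipschitz. Since $qT\ge1$ and $qT\epsilon^2=1$, the gap is at most $4Kw^2\le1$.

The run starts at stage $1$ with zero momentum, so the descent and variance arguments of Appendix C.5 apply from time $1$. Moreover, $b^4\le b\sigma^2D/T=H\epsilon^4$, so $b\le4\epsilon$ and $\|g_t\|\le\sigma^2/(64\epsilon)\le G$. Thus $\operatorname{Err}(\sigma,G)\ge c\epsilon$, as required. ∎

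## D Proof for Section 5.2

**Proof of Theorem 9.** Put $\bar W=\lceil\sigma^2/b'^2\rceil$, $p=1/(16\bar W)$ and $\epsilon=b'/128$. Then $W\le\bar W\le2\sigma^2/b'^2\le T$ and $\epsilon\ge\delta\ge8/T$. Let $y_t$ be the one-dimensional reference run.

**Finding separated pairs.** Take a maximal $\lambda$-separated subset of $\mathcal Y$. The integrand in Lemma 2 is at most $\lambda$ and is supported within distance $2\lambda$ of this subset. The subset therefore has more than $1/(16\delta^2)$ points. Assign to each point one time at which it is visited.

Cut $\{1,\dots,T\}$ into at most $2T/\bar W$ blocks of length $\bar W$, the last possibly shorter. Let
$$n_0=\frac{\bar W}{64\delta^2T}\ge\frac{b'}{64\delta}\ge2.$$
Blocks with at least $n_0$ points contain at least $1/(32\delta^2)$ points in total. In such a block, with $k$ points, sort them by position and pair the $i$-th with the $(i+\lfloor k/2\rfloor)$-th for $i\le\lfloor k/2\rfloor$. This gives at least $1/(96\delta^2)$ disjoint pairs of times $(s,t)$. Each pair lies in one block and satisfies $|y_t-y_s|\ge\lambda n_0/3\ge\epsilon$.

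**The instance.** For $\omega\in(0,1/\epsilon]$, let $f_\omega(x)=\frac\epsilon\omega(1-\cos\omega x)$, and use (4) with $(u,\pi)=(-\lambda,p)$. Assumptions 1 and 3 hold. Since $|f_\omega'+\lambda|\le b'/32$, Lemma A.2 applies, and $|g_t|\le\lambda+\sigma^2/b'\le T$.

**Averaging over the frequency.** Fix a pair. With probability at least $7/8$, no spike occurs in its block or in the preceding one. This event does not depend on $\omega$. On it, the forgetting hypothesis gives $|(x_t-x_s)-(y_t-y_s)|\le1/T$. Hence
$$|f_\omega'(x_s)|+|f_\omega'(x_t)|\ge\epsilon|\sin\omega(x_t-x_s)|\ge\epsilon|\sin\omega(y_t-y_s)|-\frac1T.$$
For $z\ge1$, we have $\int_0^1|\sin(vz)|\,dv\ge\frac12-\frac{\sin2z}{4z}\ge\frac14$. So the right side has mean at least $\epsilon/8$ when $\omega$ is uniform on $(0,1/\epsilon]$. Summing over the pairs, we find an $\omega$ with $\mathbb E\sum_t|f_\omega'(x_t)|\ge c\epsilon/\delta^2$. ∎

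## E Proofs for Sections 5.3 and 5.4

### E.1 Proof of Theorem 10

For now, let $\sigma\in[0,1]$ and $\eta\in[0,1/2]$ be arbitrary. Write $\mathbb E_t$ for expectation given $\xi_1,\dots,\xi_{t-1}$. Define
$$\mu_t=\nabla f(x_t),\quad \sigma_t^2=\mathbb E_t\|g_t-\mu_t\|^2,\quad \Delta_t=f(x_t)-\inf f,\quad V_t=\delta^2+v_t,$$
$$a_t=V_t^{-1/2},\quad \tilde a_t=(\mathbb E_tV_t)^{-1/2},\quad Q_t=\mathbb E_t[a_t^2\|g_t\|^2].$$
Note that $\nu^2\le1/T\le\beta$ and $Q_t\le1/\beta$. Smoothness and $\eta\le1/2$ give
$$\mathbb E_t\Delta_{t+1}-\Delta_t\le-\tfrac\eta2\|\mu_t\|^2-\nu\,\mathbb E_t[a_t\langle\mu_t,g_t\rangle]+\eta^2\sigma^2+\nu^2Q_t.\tag{11}$$

**Bounding $\sum_t\mathbb EQ_t$.** The second term on the right of (11) is at most
$$\nu\|\mu_t\|\sqrt{Q_t}\le\|\mu_t\|\le\sqrt{2\Delta_t}\le\Delta_t/T+T/2.$$
Thus $\mathbb E\Delta_{t+1}\le(1+1/T)\mathbb E\Delta_t+T$. It follows that $\mathbb E\|g_t\|^2\le CT^2$ for $t\le T$, and so $\mathbb Ev_T\le CT^2$.

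If $\beta\le1/2$, then $V_t\ge(1-\beta)V_{t-1}+\beta\|g_t\|^2$ implies
$$\beta a_t^2\|g_t\|^2\le1-\frac{(1-\beta)V_{t-1}}{V_t}\le\ln\frac{V_t}{V_{t-1}}+2\beta.$$
Telescoping, Jensen's inequality and $\beta\ge\ln T/T$ give
$$\sum_t\mathbb EQ_t\le CT.\tag{12}$$
If $\beta>1/2$, this follows directly from $Q_t\le2$.

**Bounding the correlation.** Let $s_t^2=\mathbb E_t\|g_t\|^2=\|\mu_t\|^2+\sigma_t^2$. We have
$$|a_t-\tilde a_t|\le a_t\tilde a_t\sqrt\beta\,\big|\|g_t\|-s_t\big|,\qquad \mathbb E_t(\|g_t\|-s_t)^2\le2s_t(s_t-\|\mu_t\|)\le2\sigma_t^2.$$
By Cauchy–Schwarz, Young's inequality and $\tilde a_t\sqrt\beta\,\sigma_t\le1$,
$$\mathbb E_t[a_t\langle\mu_t,g_t\rangle]\ge\tilde a_t\|\mu_t\|^2-\tilde a_t\|\mu_t\|\sqrt{2\beta\sigma_t^2Q_t}\ge\tfrac12\tilde a_t\|\mu_t\|^2-\sigma\sqrt\beta\,Q_t.$$
Let $A=\sum_t\mathbb E[\tilde a_t\|\mu_t\|^2]$. Summing (11) and using (12) yields
$$\eta\sum_t\mathbb E\|\mu_t\|^2+\nu A\le CP_\eta,\qquad P_\eta:=1+\eta^2\sigma^2T+\frac{\sigma\sqrt\beta}\delta.\tag{13}$$
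For $\eta>0$, we may instead use $\nu\|\mu_t\|\sqrt{Q_t}\le\frac\eta4\|\mu_t\|^2+\nu^2Q_t/\eta$ in (11). This gives
$$\eta\sum_t\mathbb E\|\mu_t\|^2\le C\Big(1+\eta^2\sigma^2T+\frac{\nu^2T}\eta\Big).\tag{14}$$

**Removing the weights.** Let $U_t=(\mathbb E_tV_t+\sigma^2)^{1/2}$ and $U_0=(\delta^2+\sigma^2)^{1/2}$. Then
$$U_t^2=(1-\beta)(V_{t-1}+\sigma^2)+\beta(\delta^2+\sigma^2+\sigma_t^2+\|\mu_t\|^2).$$
The quantity $U_t$ is at least each of $\delta$, $\sigma$, $1/\tilde a_t$ and the square root of the first term. Dividing by $U_t$ therefore gives
$$U_t\le(1-\beta/2)\sqrt{V_{t-1}+\sigma^2}+\beta\big(\delta+2\sigma+\tilde a_t\|\mu_t\|^2\big).$$
By Jensen's inequality, $\mathbb E\sqrt{V_{t-1}+\sigma^2}\le\mathbb EU_{t-1}$. Summing and using $1/\beta\le T$, we get $\sum_t\mathbb EU_t\le C(T(\delta+\sigma)+A)$.

Cauchy–Schwarz gives $(\sum_t\mathbb E\|\mu_t\|)^2\le A\sum_t\mathbb EU_t$, and (13) gives $A\le CP_\eta\delta T$. Hence
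$$\operatorname{Err}(\sigma)\le C\big(P_\eta\delta+\sqrt{P_\eta\delta\sigma}\big).$$
This proves (b). It also proves $\operatorname{Err}(0)\le C\delta$ for every $\eta\le1/2$.

**Part (a).** Since $H'\le(\sigma^2T)^{1/3}\le\sigma^2T$, the stated floor satisfies $\eta\le\sqrt2/3<1/2$.

If the first term attains the minimum in $H'$, use (13). Otherwise $H'^{3/2}=\sigma/(\delta^2\sqrt T)$, so $\nu^2T/\eta\le3H'$, and we use (14). In both cases
$$\frac1T\sum_t\mathbb E\|\mu_t\|^2\le\frac{C(1+H')}{\eta T}=3C\sigma\sqrt{\frac{1+H'}T}.$$
Taking square roots completes the proof. ∎

### E.2 Proof of Theorem 11

Index by $k$ the rounds executed in complete epochs. Let $B_k$, $Y_k$, $\bar g_k$ and $\mu_k$ be the batch parameter, statistic, sample mean and true gradient of round $k$. Put $\varrho_k=\sqrt{B_k/T}$, and let $\mathbb E_k$ condition on the start of the round. Whether a round is executed is known at its start. We have
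$$Y_k\le1,\qquad \mathbb E_kY_k\le\sigma,\qquad \sum_k\varrho_k^2\le1,\qquad \|\nabla f(x_t)\|\le1.$$

**Bounding the sampling error.** The differences $g^i-g^{B_k+i}$ are conditionally independent and symmetric, so they may be multiplied by independent random signs. Convexity and Jensen's inequality give
$$\mathbb E_k\|\bar g_k-\mu_k\|\le\frac1{B_k}\mathbb E_k\Big\|\sum_{i\le B_k}(g^i-g^{B_k+i})\Big\|\le\frac{2\,\mathbb E_kY_k}{\sqrt{B_k}}.$$

**Summing the descent inequality.** With the convention $0/\|0\|=0$, we have $\langle\mu_k,\bar g_k/\|\bar g_k\|\rangle\ge\|\mu_k\|-2\|\bar g_k-\mu_k\|$. The expected change of $f$ in round $k$ is therefore at most
$$-\varrho_k\|\mu_k\|+4T^{-1/2}\,\mathbb E_kY_k+\varrho_k^2/2.$$
Every executed round has $2B_k\le W$, so the $Y_k$ of one epoch sum to at most $\theta\log_2W+1$. There are at most $\sqrt T$ complete epochs. Hence
$$\mathbb E\sum_k\varrho_k\|\mu_k\|\le C\ln^2T.\tag{15}$$

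**Bounding the batch size.** Let $B_*$ be the least power of two that is at least $\max\{1,\sigma W\}$. Since $Y_k\le1$, the batch parameter at most doubles in each round. To exceed $B_*$ in an epoch, the rounds with $B_k=B_*$ must contribute more than $\theta-1$ to $S$.

There are at most $W/(2B_*)$ such rounds, and $\mathbb E_ke^{Y_k}\le1+2\sigma\le e^{2\sigma}$. The exponential moment of their total contribution is thus at most $e$. So the epoch exceeds $B_*$ with probability at most $e^{2-\theta}=T^{-2}$. With probability at least $1-1/T$, all rounds have $B_k\le B_*$.

**Final bound.** If $k$ is the last round of an epoch, fewer than $4B_k$ idle queries follow it. At these queries the gradient norm is at most $\|\mu_k\|+\varrho_k$. An incomplete final epoch contributes at most $W$. On the event above,
$$\sum_t\|\nabla f(x_t)\|\le W+6\sum_kB_k(\|\mu_k\|+\varrho_k)\le W+6\sqrt{B_*T}\Big(1+\sum_k\varrho_k\|\mu_k\|\Big).$$
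The complementary event adds at most $1$ in expectation. Now use (15) and $B_*\le2+4\sigma\sqrt T$, and divide by $T$. ∎

### E.3 Proof of Corollary 12

**Part (a).** For $\kappa=2$, we have $\sigma^2/b\le\max\{\sqrt T,(2\Lambda T)^{1/3}\}\le T$. Thus Theorem 8 applies with $G=T$. The upper bound follows from Lemma 1 and Theorem 10(a). Both bounds equal $R$ up to powers of $\ln T$.

For the lower bounds in (b) and (c), noise adaptivity lets us take $\delta=\widetilde O(T^{-1/2})$, so that $D=\widetilde\Omega(\sqrt T)$. Theorem 8 then forces $bD=\widetilde O(1)$ at every noise level in the range to which it applies.

**Part (b).** Take $\sigma=\bar\sigma$. Then
$$\min\big\{(\bar\sigma^2T/W)^{1/2},\,(\bar\sigma^2T)^{1/3}\big\}=\widetilde O(1).$$
Since $W\ge1$, either alternative gives $W=\widetilde\Omega(\bar\sigma^2T)$. Conversely, use Theorem 10(b) with $\delta=T^{-1/2}$ and $W=\lceil\bar\sigma^2T\rceil$. This gives $P\le1+\sqrt{3\ln T}$ for all $\sigma\le\bar\sigma$.

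**Part (c).** Recovery time $W$ implies recovery time $W'=\max\{W,\lceil T^{1/3}\rceil\}$. Apply Theorem 8 with $W'$ and $\sigma=W'^{-1/2}$. For large $T$ we have $W'^2\ge T/D$, so $b=1/W'$ and $\sigma^2/b=1=G$. Hence $D/W'=\widetilde O(1)$, which gives $W=W'=\widetilde\Omega(\sqrt T)$. Lemma 1 and Theorem 11 provide the matching method. ∎
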